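# Denoising with a sum of norms: A short proof of the MSE lower bound, with the optimal constant

Claude

*Autonomous unpublished manuscript*

***Abstract*— Oymak, Jalali, Fazel and Hassibi proved a lower bound on the mean squared error (MSE) of denoising with a weighted sum of $S$ decomposable norms, valid for every choice of the weights. We derive their theorem from one elementary observation: exchanging the root mean square lengths of two random vectors does not change their mean squared distance. The proof needs no concentration inequality, no Gaussian integral and no conic geometry. It holds for any centered noise with finite second moment, and it raises the constant from $1/(6S)$ to $1/S$, which we show is the best possible. The bounds for simultaneously sparse and low rank matrices improve by the same factor of six.**

***Index Terms*— simultaneous structures, proximal denoising, decomposable norms, lower bounds, sparse and low rank matrices**

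## I. Introduction

A signal is often known to be simple in several ways at once. A matrix, for instance, may have both few nonzero entries and small rank. Given a noisy observation $\mathbf y=\mathbf x_0+\mathbf z$, it is natural to assign a norm to each structure and to estimate $\mathbf x_0$ by

$$\hat{\mathbf x}(\mathbf y)=\arg\min_{\mathbf x}\ \frac12\|\mathbf y-\mathbf x\|_2^2+\sum_{i=1}^S\lambda_i\|\mathbf x\|_{(i)},\qquad \lambda_i\ge0. \tag{I.1}$$

The main theorem of Oymak, Jalali, Fazel and Hassibi [1, Theorem 3.2] limits what this can achieve. However the weights are tuned, the MSE risk is at least $1/(6S)$ times the smallest of $S$ complexity parameters, one for each norm. The proof is deferred to a technical report [2], and is described in [1] as resembling the argument for compressed measurements in [3]. We have not had access to [2], so our comparison is with the published arguments.

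The simplest of these that we know is due to Mu, Huang, Wright and Goldfarb [4], and was revisited by Kliesch, Szarek and Jung [5]. It encloses the subdifferential in a circular cone and estimates the statistical dimension [6] of that cone. It was written for compressed measurements, but can be adapted to denoising through the risk formula of Oymak and Hassibi [7]. Closer in spirit to our approach is the work of Bellec [8]. For centered noise with finite second moment, he gives two separate lower bounds: a bias that grows with the penalty, and a noise barrier that shrinks with it.

The present paper captures both effects in a single line, inequality (III.6) below.

- Section III proves the theorem of [1] with $1/S$ in place of $1/(6S)$, starting from the definition of the estimator. It also shows that $1/S$ is optimal for every $S$.
- Section IV deduces the lower bounds of [1] for sparse and low rank matrices, with improved constants.

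Section V compares the proof with the conic argument.

## II. Problem Setup

**Notation.** We write $\mathbf x_M$ for the orthogonal projection of $\mathbf x$ onto a subspace $M$, $\|\cdot\|^*$ for the dual of a norm, and $\operatorname{dist}(\mathbf z,C)$ for Euclidean distance to a set. The subdifferential $\partial f(\mathbf x)$ consists of the vectors $\mathbf s$ with $f(\mathbf u)\ge f(\mathbf x)+\langle\mathbf s,\mathbf u-\mathbf x\rangle$ for all $\mathbf u$. We use the textbook rule $\partial(f_1+f_2)=\partial f_1+\partial f_2$ for finite convex functions on $\mathbb R^n$ [9, Theorem 23.8].

### A. Simultaneous structures

**Definition 2.1 (Decomposable norm, [1]):** We call $\|\cdot\|$ decomposable at $\mathbf x_0$, with *support* a subspace $T$ and *sign vector* $\mathbf e\in T$, when

$$\partial\|\mathbf x_0\|=\{\mathbf s:\ \mathbf s_T=\mathbf e,\ \|\mathbf s_{T^\perp}\|^*\le1\} \tag{II.1}$$

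and $\|\mathbf u\|=\sup\{\langle\mathbf u,\mathbf s\rangle:\mathbf s\in T^\perp,\ \|\mathbf s\|^*\le1\}$ for every $\mathbf u\in T^\perp$.

Fix a nonzero $\mathbf x_0\in\mathbb R^n$. When the norms in (I.1) are decomposable at $\mathbf x_0$, their supports and sign vectors are denoted by $T_i$ and $\mathbf e_i$. Following [1], put

$$T_\cap=\bigcap_{i=1}^S T_i,\qquad \mathbf v_i=(\mathbf e_i)_{T_\cap},\qquad R_i=\max_{\mathbf s\in\partial\|\mathbf x_0\|_{(i)}}\|\mathbf s\|_2,\qquad \zeta_i=\frac{n\|\mathbf v_i\|_2^2}{R_i^2\dim(T_i)}.$$

The lower bound is expressed through

$$\mu=\min_i\ \zeta_i\dim(T_i)=\min_i\ \frac{n\|\mathbf v_i\|_2^2}{R_i^2}. \tag{II.2}$$

Since $\mathbf e_i$ is itself a subgradient, $\|\mathbf v_i\|_2\le\|\mathbf e_i\|_2\le R_i$. The condition $\mu\le n$, which is a hypothesis in [1], therefore always holds.

### B. The denoising problem

Of the noise we assume only that

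$$\mathbb E\,\mathbf z=0,\qquad \mathbb E\|\mathbf z\|_2^2=n. \tag{II.3}$$

The setting of [1] is the special case $\mathbf z\sim\mathcal N(0,I)$.

**Definition 2.2 (MSE risk, [1]):** The risk of (I.1) at $\mathbf x_0$ is its worst MSE over all signal strengths,

$$\eta=\sup_{\gamma>0}\ \mathbb E\|\hat{\mathbf x}(\gamma\mathbf x_0+\mathbf z)-\gamma\mathbf x_0\|_2^2 .$$

## III. Bounds on MSE

Let $f=\sum_i\lambda_i\|\cdot\|_{(i)}$, and consider the compact convex set

$$C=\partial f(\mathbf x_0)=\sum_i\lambda_i\,\partial\|\mathbf x_0\|_{(i)}.$$

The theorem of [1] is stated for the right side of the following formula, which is due to Oymak and Hassibi for Gaussian noise. We include a proof to keep the paper self-contained. Only its first paragraph is needed for the lower bounds.

**Proposition 3.1 (Risk formula, [7]):** For arbitrary norms,

$$\eta=\mathbb E\operatorname{dist}(\mathbf z,C)^2. \tag{III.1}$$

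*Proof:* Fix $\mathbf z$ and let $\mathbf w_\gamma=\hat{\mathbf x}(\gamma\mathbf x_0+\mathbf z)-\gamma\mathbf x_0$. Optimality in (I.1) and homogeneity of $f$ give

$$\mathbf z-\mathbf w_\gamma\in\partial f(\gamma\mathbf x_0+\mathbf w_\gamma)=\partial f(\mathbf x_0+\mathbf w_\gamma/\gamma).$$

As $f$ is Lipschitz, its subgradients are bounded, and hence so is $\mathbf w_\gamma$. Letting $\gamma\to\infty$ in the subgradient inequality shows that every cluster point of $\mathbf z-\mathbf w_\gamma$ lies in $C$. Thus $\liminf_{\gamma\to\infty}\|\mathbf w_\gamma\|_2\ge\operatorname{dist}(\mathbf z,C)$, and Fatou's lemma gives "$\ge$".

For "$\le$" we follow [7, Lemma 4.2]. If $\mathbf s\in C=\partial f(\gamma\mathbf x_0)$, adding the subgradient inequalities at $\gamma\mathbf x_0$ and $\gamma\mathbf x_0+\mathbf w_\gamma$ gives $\langle\mathbf z-\mathbf w_\gamma-\mathbf s,\mathbf w_\gamma\rangle\ge0$. By Cauchy–Schwarz, $\|\mathbf w_\gamma\|_2\le\|\mathbf z-\mathbf s\|_2$. ∎

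### A. Lower bound on MSE

**Theorem 3.2 (General lower bound):** Let the norms be decomposable at $\mathbf x_0$, and suppose that

$$\langle\mathbf v_i,\mathbf v_j\rangle\ge0\quad\text{for all }i,j. \tag{III.2}$$

Then, for all weights $\lambda_i\ge0$ and any noise satisfying (II.3),

$$\eta\ \ge\ \frac1S\,\min_{1\le i\le S}\zeta_i\dim(T_i). \tag{III.3}$$

Theorem 3.2 of [1] is this statement for standard normal noise, with $1/(6S)$ in place of $1/S$.

*Proof:* Let $\mathbf g$ be the point of $C$ nearest to $\mathbf z$, so that $\eta=\mathbb E\|\mathbf z-\mathbf g\|_2^2$. If $\mathbf g=0$ almost surely, then $\eta=n\ge\mu$ and we are done. Assume otherwise.

Since $\mathbf g\in C$ and $T_\cap\subseteq T_i$, formula (II.1) and the triangle inequality give

$$\mathbf g_{T_\cap}=\sum_i\lambda_i\mathbf v_i,\qquad \|\mathbf g\|_2\le\sum_i\lambda_iR_i. \tag{III.4}$$

This projection is not random, so it is also the projection of $\mathbb E\mathbf g$. Using in turn this fact, (III.2) with (II.2), and Cauchy–Schwarz with (III.4), we get

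$$\|\mathbb E\mathbf g\|_2^2\ \ge\ \Big\|\sum_i\lambda_i\mathbf v_i\Big\|_2^2\ \ge\ \frac\mu n\sum_i\lambda_i^2R_i^2\ \ge\ \frac{\mu}{nS}\,\mathbb E\|\mathbf g\|_2^2. \tag{III.5}$$

Now put $t=(n/\mathbb E\|\mathbf g\|_2^2)^{1/2}$. Replacing $(\mathbf z,\mathbf g)$ by $(\mathbf z/t,\,t\mathbf g)$ exchanges the two second moments and preserves the inner product. Hence, by Jensen's inequality and $\mathbb E\mathbf z=0$,

$$\mathbb E\|\mathbf z-\mathbf g\|_2^2\ =\ \mathbb E\|\mathbf z/t-t\mathbf g\|_2^2\ \ge\ t^2\|\mathbb E\mathbf g\|_2^2\ =\ n\,\frac{\|\mathbb E\mathbf g\|_2^2}{\mathbb E\|\mathbf g\|_2^2}. \tag{III.6}$$

By (III.5), the right side is at least $\mu/S$. ∎

**Interpretation:** At high signal strength, the estimator tries to cancel the noise by subtracting a subgradient $\mathbf g$. The mean of $\mathbf g$ is of no use against centered noise. Inequality (III.6) says that if a given fraction of the energy of $\mathbf g$ lies in its mean, then the MSE is at least the same fraction of the noise energy. The sign vectors force this fraction to be at least $\mu/(nS)$.

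**Remark:** The idea of projecting the subgradients onto the joint support comes from [1], [3]. The first equality in (III.6) is the classical symmetry lemma used in deriving the Poisson kernel of a ball [10, Chapter 1], applied here to square integrable random vectors. Our contribution is to use it in place of the Gaussian analysis.

One can also project onto $\mathbf x_0$ itself, as in [4]. This requires neither decomposability nor (III.2).

**Corollary 3.3:** For arbitrary norms and weights, $\eta\ge n\kappa^2$, where $\kappa=\min_i\|\mathbf x_0\|_{(i)}/(R_i\|\mathbf x_0\|_2)$.

*Proof:* Every $\mathbf s\in\partial\|\mathbf x_0\|_{(i)}$ has $\langle\mathbf s,\mathbf x_0\rangle=\|\mathbf x_0\|_{(i)}$. So $\kappa\le1$, which settles the case where $\mathbf g=0$ almost surely. Otherwise, apply (III.6) with

$$\|\mathbb E\mathbf g\|_2\ \ge\ \frac{\langle\mathbb E\mathbf g,\mathbf x_0\rangle}{\|\mathbf x_0\|_2}\ \ge\ \kappa\sum_i\lambda_iR_i\ \ge\ \kappa\,(\mathbb E\|\mathbf g\|_2^2)^{1/2}.\qquad ∎$$

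### B. Optimality of the constant

**Proposition 3.4:** For no $S$ can the factor $1/S$ in (III.3) be replaced by a larger constant, even for standard normal noise.

*Proof:* Let $n=S+m$ and $\rho=m^{1/4}$. On $\mathbb R^S\times\mathbb R^m$, take $\mathbf x_0=(\mathbf 1,0)$, where $\mathbf 1$ is the all-ones vector, and

$$\|(\mathbf u,\mathbf w)\|_{(i)}=\big(u_i^2+\|\mathbf u-u_i\mathbf 1\|_2^2\big)^{1/2}+\rho\|\mathbf w\|_2 .$$

The first term is the square root of a positive definite quadratic form. Its gradient at $\mathbf 1$ is the $i$th coordinate vector $\boldsymbol\delta_i$. Thus

$$\partial\|\mathbf x_0\|_{(i)}=\{(\boldsymbol\delta_i,\mathbf s):\|\mathbf s\|_2\le\rho\}.$$

The dual norm of $(0,\mathbf s)$ is $\|\mathbf s\|_2/\rho$, so each norm is decomposable at $\mathbf x_0$ with $T_i=\mathbb R^S\times\{0\}$. The vectors $\mathbf v_i=(\boldsymbol\delta_i,0)$ satisfy (III.2), and $\mu=(S+m)/(1+\sqrt m)$.

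Choose $\lambda_i=\rho/S$. Then $C=\{(\rho\mathbf 1/S,\mathbf s):\|\mathbf s\|_2\le\sqrt m\}$. With $\mathbf h\sim\mathcal N(0,I_m)$, formula (III.1) gives

$$\eta=S+\frac{\sqrt m}{S}+\mathbb E\big(\|\mathbf h\|_2-\sqrt m\big)_+^2\ \le\ S+\frac{\sqrt m}S+2,$$

because the last expectation is at most $\mathbb E(\|\mathbf h\|_2^2-m)^2/m=2$. Together with Theorem 3.2, this shows that $\eta/\mu\to1/S$ as $m\to\infty$. ∎

## IV. MSE of Sparse and Low Rank Matrices

Now let the signal be a matrix $\mathbf X_0\in\mathbb R^{n\times n}$. The ambient dimension, which enters (II.2) and (II.3), becomes $n^2$. Write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, $\|\cdot\|_{1,2}$ for the sum of the Euclidean lengths of the columns, and $\|\cdot\|_\star$ for the nuclear norm.

Let $\mathbf X_0=\mathbf U\boldsymbol\Sigma\mathbf V^T$ be a compact singular value decomposition. Let $\mathbf D_1$ and $\mathbf D_2$ be the diagonal matrices of reciprocal column lengths and reciprocal row lengths of $\mathbf X_0$, with entry $0$ for a zero column or row. The norms are decomposable with the following standard data (see [11] for the nuclear norm). The last column holds because subgradients have dual norm at most one.

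| Norm | Support | Sign matrix | Bound on $R_i^2$ |
|---|---|---|---|
| $\Vert\mathbf X\Vert_1$ | matrices supported on the nonzero entries of $\mathbf X_0$ | $\operatorname{sgn}(\mathbf X_0)$ | $n^2$ |
| $\Vert\mathbf X\Vert_{1,2}$ | matrices supported on its nonzero columns | $\mathbf X_0\mathbf D_1$ | $n$ |
| $\Vert\mathbf X^T\Vert_{1,2}$ | matrices supported on its nonzero rows | $\mathbf D_2\mathbf X_0$ | $n$ |
| $\Vert\mathbf X\Vert_\star$ | matrices of the form $\mathbf U\mathbf A^T+\mathbf B\mathbf V^T$ | $\mathbf U\mathbf V^T$ | $n$ |

The next result is [1, Theorem 4.1], with the constants $1/12$ and $1/18$ replaced by $1/2$ and $1/3$.

**Theorem 4.1 (Sparse and low rank lower bound):** The following hold for all nonnegative weights.

(a) Let $\mathbf X_0=\mathbf a\mathbf b^T$, where $\mathbf a,\mathbf b$ are unit vectors with $k$ nonzero entries each. For the penalty $\lambda_1\|\mathbf X\|_1+\lambda_2\|\mathbf X\|_\star$,

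$$\eta\ge\tfrac12\min\{k\|\mathbf a\|_1\|\mathbf b\|_1,\ n\}.$$

(b) Let $\mathbf X_0$ have rank $r$, with $k$ nonzero rows and $k$ nonzero columns. For the penalty $\lambda_1\|\mathbf X\|_{1,2}+\lambda_2\|\mathbf X^T\|_{1,2}+\lambda_3\|\mathbf X\|_\star$,

$$\eta\ge\tfrac13\,rn.$$

*Proof:* (a) Put $\mathbf p=\operatorname{sgn}(\mathbf a)$ and $\mathbf q=\operatorname{sgn}(\mathbf b)$, so that $\mathbf e_1=\mathbf p\mathbf q^T$ and $\mathbf e_2=\mathbf a\mathbf b^T$. The matrices $\mathbf a\mathbf b^T$, $\mathbf a\mathbf q^T/\sqrt k$ and $\mathbf p\mathbf b^T/\sqrt k$ lie in $T_\cap$ and have unit Frobenius norm. In particular $\mathbf v_2=\mathbf a\mathbf b^T$, and $\langle\mathbf v_1,\mathbf v_2\rangle=\|\mathbf a\|_1\|\mathbf b\|_1\ge0$.

Pairing $\mathbf e_1$ with the other two matrices gives $\|\mathbf v_1\|_F\ge\sqrt k\|\mathbf a\|_1$ and $\|\mathbf v_1\|_F\ge\sqrt k\|\mathbf b\|_1$. Hence $\mu\ge\min\{k\|\mathbf a\|_1\|\mathbf b\|_1,n\}$, and Theorem 3.2 applies with $S=2$.

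(b) Each of the three sign matrices vanishes outside the $k\times k$ block and has the form $\mathbf U\mathbf A^T+\mathbf B\mathbf V^T$. They therefore lie in $T_\cap$, and $\mathbf v_i=\mathbf e_i$. Their pairwise inner products are

$$\sum_{i,j}(\mathbf D_2)_{ii}(\mathbf D_1)_{jj}(\mathbf X_0)_{ij}^2,\qquad \operatorname{tr}(\mathbf D_1\mathbf V\boldsymbol\Sigma\mathbf V^T),\qquad \operatorname{tr}(\mathbf D_2\mathbf U\boldsymbol\Sigma\mathbf U^T),$$

all of which are nonnegative. Their squared Frobenius norms are $k$, $k$ and $r$. Since $r\le k$, we get $\mu\ge rn$, and Theorem 3.2 applies with $S=3$. ∎

**Remark:** If the nonzero entries of $\mathbf a$ and $\mathbf b$ all have magnitude $1/\sqrt k$, Corollary 3.3 sharpens (a) to $\eta\ge\min\{k^2,n\}$.

## V. Conclusions and Discussion

The limitation found in [1] follows from the two displays (III.5) and (III.6). It depends on the noise only through its mean and total energy.

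### A. Comparison with the conic argument

The bounds in [4], [5] use cones with axis $\mathbf x_0$, and as stated they do not imply the theorem of [1]. For the $\ell_1$ norm at a $k$-sparse vector with one dominant entry, their complexity parameter is close to $1$, whereas $\mu=k$.

To adapt their method, one would use (III.4) to place $C$ in a circular cone with axis $\sum_i\lambda_i\mathbf v_i$ and angle $\theta$. The computation in (III.5) gives $\cos^2\theta\ge\mu/(nS)$. Three further steps are then needed:

1. Express the mean squared distance to the cone through its statistical dimension, by polarity.
2. Bound that dimension by $n\sin^2\theta+2$, using the Gaussian estimate [4, Lemma 5].
3. Absorb the additive loss in the resulting bound $\eta\ge\mu/S-2$, using a separate estimate such as $\eta\ge\dim(T_\cap)$.

Inequality (III.6) replaces all three steps, including the proof of the Gaussian estimate, and it loses no constant.

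### B. What remains

The norms in Proposition 3.4 were built for the purpose. We have not determined whether the constants $1/2$ and $1/3$ are optimal for the particular norms of Theorem 4.1. Also, (III.6) controls only the expected error, and a bound holding with high probability would need more information about the noise.

## References

[1] S. Oymak, A. Jalali, M. Fazel, and B. Hassibi, "Noisy estimation of simultaneously structured models: Limitations of convex relaxation," Proc. IEEE Conference on Decision and Control, 2013.

[2] S. Oymak, A. Jalali, M. Fazel, and B. Hassibi, technical report of the same title, cited as reference [31] in [1].

[3] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," IEEE Trans. Inform. Theory, vol. 61, no. 5, 2015. arXiv:1212.3753.

[4] C. Mu, B. Huang, J. Wright, and D. Goldfarb, "Square deal: Lower bounds and improved relaxations for tensor recovery," arXiv:1307.5870.

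[5] M. Kliesch, S. J. Szarek, and P. Jung, "Simultaneous structures in convex signal recovery – revisiting the convex combination of norms," arXiv:1904.07893.

[6] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," arXiv:1303.6672.

[7] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," arXiv:1305.2714.

[8] P. C. Bellec, "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230.

[9] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[10] S. Axler, P. Bourdon, and W. Ramey, *Harmonic Function Theory*, 2nd ed., Springer, 2001.

[11] G. A. Watson, "Characterization of the subdifferential of some matrix norms," Linear Algebra Appl., vol. 170, pp. 33–45, 1992.
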